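# The Price of Wrong Feature Importance in Pairwise Tabular Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

The tabular watermark of Ngo et al. places its signal in (key, value) pairs of columns, and draws these pairs according to feature importance so that they outlast feature selection. Its analysis assumes that the user keeps exactly the columns the provider considers important. We ask what the provider loses when this guess is wrong. Suppose every sampling weight is at least $\varepsilon$ times the average weight. We prove that, for every table width and every retained set of columns, the probability of missing the watermark is at most $2/\sqrt{\pi\varepsilon}$ times its value under uniform pairing, which is the minimax rule. The expected number of surviving pairs drops by at most $\frac43\ln(1/\varepsilon)$. Both the exponent $1/2$ and the logarithmic rate are optimal. In two broad models of statistical error there is no loss at all: importance pairing dominates uniform pairing in the likelihood ratio order. A special case settles an open problem of Ngo et al.

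## 1 Introduction

Providers of synthetic tables use watermarks to recognize their data after release. Users rarely keep a table intact, and one of the first things they do is discard columns. This matters for the watermark of Ngo et al. [2026], where a *key* column determines the red and green intervals of a *value* column. A pair carries evidence only if both of its columns are kept.

Their subroutine PAIR is designed for this situation. It samples columns without replacement in proportion to their importance and pairs consecutive draws, so important columns tend to be paired together.

However, importance is a prediction about someone else's task. A bank may score its columns for predicting loan default, while its user is predicting customer churn. A hostile user may even know the scores and select against them. If the provider simply sorted the columns and paired neighbors, such a user could keep every other column and erase the watermark. This leads to our question.

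> *How much worse than uniform pairing can PAIR be when the feature importances are wrong?*

### 1.1 Our Contributions

**Arbitrary selection.** Let $\varepsilon$ be the ratio of the smallest sampling weight to the average one. We bound the loss relative to uniform pairing by functions of $\varepsilon$ alone. (1) **Detection:** The miss probability grows by a factor of at most $2/\sqrt{\pi\varepsilon}$, even when it is exponentially small in the width. (2) **Survival:** Every lower-tail probability of the number of surviving pairs grows by a factor of at most $1/\varepsilon$, and the mean drops by at most $\frac43\ln(1/\varepsilon)$. (3) **Tightness:** The detection bound is optimal up to a factor $O(\sqrt{\ln(1/\varepsilon)})$, and the bound on the mean is optimal up to a constant factor. In contrast, the gain from correct importances can be linear in the width.

**Statistical error.** We show that the number of surviving pairs dominates its uniform counterpart in the likelihood ratio order, at every finite width, in two models. In the first, the provider and the user see independent noisy versions of one ranking. In the second, the columns are i.i.d. and the two parties' scores have an arbitrary joint law.

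## 2 Related Work

Red/green watermarks were introduced for text by Kirchenbauer et al. [2023] and adapted to tables by He et al. [2024] and Zheng et al. [2024]. Recent schemes use other carriers [Xia et al., 2026; Che et al., 2026], and the latter is evaluated under column deletion.

To our knowledge, the only previous guarantees for PAIR are those of Ngo et al. [2026], for a user who keeps exactly the top $k$ of the $2n$ columns. They prove a conditional inequality for a single pair. They also give conditions under which PAIR preserves at least as many pairs as uniform pairing in expectation. That argument counts only the first pair drawn, so it needs $k(k-1)<4n-2$, and they leave the general case open. Corollary 4.5 resolves it.

PAIR draws a permutation from the Luce model. Ben-Hamou et al. [2018] prove comparison and concentration inequalities for sums over such a sample. Borga et al. [2025] prove limit theorems for its patterns, including consecutive ones. Neither gives a multiplicative comparison with uniform matchings for rare events.

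Our count of surviving pairs is an affine function of the one-dimensional cross-match statistic of Rosenbaum [2005], whose large-sample limit is studied by Arias-Castro and Pelletier [2016]. Our i.i.d. result uses the four-point inequality of Bergsma and Dassios [2014], and reduces to it when there are four columns. The two-sample form of that inequality goes back to Lehmann [1951], and Grünewald and Huang [2026] treat arbitrary laws.

Weighing the gain from a correct prediction against the loss from a wrong one follows the literature on algorithms with predictions [Lykouris and Vassilvitskii, 2021]. The induction in Appendix A is in the spirit of self-reducible bounds on permanents [Huber, 2006], and Appendix B is a Lindeberg-type replacement argument.

## 3 Notation and Algorithms

### 3.1 Notation

The table has columns $[2n]=\{1,\dots,2n\}$, with $n\ge2$. A *pairing* is a perfect matching of $[2n]$. Let $p$ be a probability vector on $[2n]$ with positive entries, and let $u$ be the uniform one. Put
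$$p_{\min}=\min_i p_i,\qquad \varepsilon=2n\,p_{\min}\in(0,1].$$
Mixing any importance vector with a fraction $\varepsilon_0$ of $u$ ensures $\varepsilon\ge\varepsilon_0$.

The user keeps a set $K$ of $k$ columns. A pair *survives* if it is contained in $K$, and $X$ denotes the number of surviving pairs.

### 3.2 The pairing subroutine

**Algorithm 1: PAIR$(p)$** [Ngo et al., 2026]

1. Draw the columns one at a time without replacement, each with probability proportional to its weight $p_i$.
2. For $t\in[n]$, pair draw $2t-1$ with draw $2t$.

Equivalently, give column $i$ an independent exponential clock of rate $p_i$, sort the clocks, and pair consecutive columns. Rescaling all weights changes nothing. We write $\Pr_p$ and $\mathbb E_p$ for the resulting law. PAIR$(u)$ is a uniformly random pairing, and
$$\mathbb E_u[X]=\frac{k(k-1)}{2(2n-1)}.\tag{1}$$

**Assumption 3.1.** The set $K$ may depend on $p$ and on the original table, but not on the random seed of PAIR. In Sections 4.1–4.3 we therefore treat $K$ as fixed.

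**Notes on the analysis.** Consider a detector that reports a watermark when at least one surviving pair passes its test. If each surviving pair fails independently with probability $\zeta$, the *miss probability* is $\mathbb E[\zeta^X]$. For $\zeta=0$ this is $\Pr[X=0]$. We treat the test on each pair as a black box.

Uniform pairing is the right benchmark. Under any pairing rule, a uniformly random $k$-set $K$ gives $X$ the same law as under PAIR$(u)$. Hence no rule has a better worst-case miss probability, tail probability or mean than uniform pairing.

## 4 Properties of PAIR under Wrong Importances

Sections 4.1 and 4.2 give guarantees for every $K$, and Section 4.3 gives lower bounds. Section 4.4 treats statistical error. All proofs are in the appendices.

### 4.1 Detection

**Theorem 4.1 (Miss probability).** *For all $n$, $p$, $K$ and $\zeta\in[0,1]$,*
$$\mathbb E_p[\zeta^X]\le\frac{2}{\sqrt{\pi\varepsilon}}\;\mathbb E_u[\zeta^X].$$

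The factor does not depend on $n$, although PAIR makes $n$ biased choices. To see why, split the columns into two halves and suppose that every pair crosses the split. A step can cross with probability well above $1/2$ only if it tends to remove a noticeable share of the remaining weight. The remaining weight starts at $1$ and is at least $2p_{\min}$ when the last pair is drawn, which limits the total advantage. The proof makes this precise and then averages over splits.

### 4.2 Survival

A provider may need several pairs to survive. The next result covers every threshold, as well as the mean.

**Theorem 4.2 (Tails and mean).** *For all $n$, $p$ and $K$:*

*(a) Every nonnegative nonincreasing function $\phi$ satisfies $\mathbb E_p[\phi(X)]\le\varepsilon^{-1}\mathbb E_u[\phi(X)]$. In particular, $\Pr_p[X\le j]\le\varepsilon^{-1}\Pr_u[X\le j]$ for all $j$.*

*(b) $\mathbb E_p[X]\ge\mathbb E_u[X]-\frac43\ln(1/\varepsilon)$.*

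Here we replace the uniform draws by weighted draws, one pair at a time. Any harm done by a replacement is paid for by a decrease in the average weight of the undrawn columns. Over the whole run, this average falls by a factor of at most $1/\varepsilon$.

### 4.3 Tightness

**Theorem 4.3 (Lower bounds).**

*(a) For all $d\ge1$ and $n\ge2d$, there are $p$ and $K$ with $|K|=n$ such that*
$$1/\varepsilon\le1+2d(1+\ln 2d)\qquad\text{and}\qquad \Pr\nolimits_p[X=0]\ge0.4\sqrt d\,\Pr\nolimits_u[X=0].$$

*(b) For all $J\ge1$ and all multiples $n\ge2J$ of $J$, there are $p$ and $K$ with $|K|=n$ such that*
$$1/\varepsilon\le100^{J-1}\qquad\text{and}\qquad \mathbb E_p[X]\le\mathbb E_u[X]-\frac J{16}+\frac16.$$

Consider the worst case over all tables with $2np_{\min}\ge\varepsilon$, as $\varepsilon\to0$. The loss in the mean is $\Theta(\ln(1/\varepsilon))$. The factor in the miss probability lies between $\Omega\big(1/\sqrt{\varepsilon\ln(1/\varepsilon)}\big)$ and $2/\sqrt{\pi\varepsilon}$.

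### 4.4 Statistical error

The sets in Theorem 4.3 are built to defeat the provider. An ordinary user just has a different opinion of the columns. We model this by giving column $i$ a provider score $S_i$ and a user score $T_i$. The provider sorts by $S$ and pairs consecutive columns. The user keeps the $k$ columns with the smallest $T_i$.

Call densities $f_1,\dots,f_{2n}$ *ordered* if
$$f_i(s)f_j(s')\ge f_i(s')f_j(s)\qquad\text{whenever } i<j \text{ and } s<s'.$$
Examples are exponentials with nonincreasing rates, Gaussians with a common variance and nondecreasing means, and the uniform densities on $[i,i+1)$. The last example is a noiseless ranking. We consider two models.

- **Model A (noisy views of one ranking).** All $4n$ scores are independent. The densities of the $S_i$ are ordered, and so are the densities of the $T_i$.
- **Model B (i.i.d. columns).** The vectors $(S_i,T_i)$ are i.i.d. with continuous marginals and an arbitrary joint law.

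Model B covers Algorithm 1 when the columns' (unnormalized importance, user score) vectors are i.i.d. and the user's scores have a continuous law. Probabilities then average over the table as well. The user may prefer the least important columns, or those of middling importance.

**Theorem 4.4 (No loss).** *In Models A and B, for all $n$ and $k$, the ratio*
$$\frac{\Pr[X=j]}{\Pr_u[X=j]}$$
*is nondecreasing over the possible values $\max(0,k-n)\le j\le\lfloor k/2\rfloor$. Consequently, $\mathbb E[\phi(X)]\ge\mathbb E_u[\phi(X)]$ for every nondecreasing $\phi$.*

The proof freezes all but four columns. It then shows that keeping one of their two pairs whole is at least as likely as any given way of splitting both. Taking exponential $S_i$ and a noiseless user in Model A answers the question left open by Ngo et al.

**Corollary 4.5 (Top-$k$ selection).** *Let $p_1\ge\dots\ge p_{2n}$ and $K=[k]$. Then $\mathbb E_p[X]\ge\mathbb E_u[X]$. For $2\le k\le2n-2$, equality holds if and only if at least $2n-1$ of the weights are equal.*

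## 5 A Worked Example

Give $n$ columns weight $100$ and $n$ columns weight $1$, so that $\varepsilon=2/101$. The user keeps $n$ columns. Put
$$\mu_n=\frac{n(n-1)}{4n-2}\approx\frac n4,\qquad c_n=2^n\Big/\binom{2n}n\approx\sqrt{\pi n}\,2^{-n}.$$
The following values and bounds hold for every $n\ge2$.

| Pairing rule | $\mathbb E[X]$, heavy columns kept | Worst-case $\mathbb E[X]$ | Worst-case $\Pr[X=0]$ |
|---|---|---|---|
| Uniform | $\mu_n$ | $\mu_n$ | $c_n$ |
| Sorted, ties broken by index | $\lfloor n/2\rfloor$ | $0$ | $1$ |
| PAIR$(p)$ | $\ge0.47n-0.5$ | $\ge\mu_n-5.3$ | $\le8.1\,c_n$ |

The worst-case bounds for PAIR come from Theorems 4.1 and 4.2. For the remaining bound, let $N_H$ and $N_L$ count the clocks of rates $100$ and $1$ that ring before time $0.05$. At most one of these columns has a partner that rings later, so $2X\ge N_H-N_L-1$. Finally, $\mathbb E[N_H-N_L]=(e^{-0.05}-e^{-5})n>0.94n$.

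On wide tables, PAIR thus gets most of the benefit of sorting while nearly matching the worst case of uniform pairing.

## 6 Discussion and Future Work

With a floor on its weights, PAIR can use an importance estimate of unknown quality. The worst-case cost depends only on the floor, and there is no cost in Models A and B.

Three questions remain. First, we have not closed the factor $\sqrt{\ln(1/\varepsilon)}$ between Theorems 4.1 and 4.3(a). Second, we do not know whether the exponent $1/2$ extends to all the tail probabilities in Theorem 4.2(a). Third, Assumption 3.1 excludes a user who infers the realized pairs from the watermarked rows. Such a user can delete one column of each pair, so protection must come from making that inference hard.

## A Proof of Detection

We use the standard bounds
$$\frac{4^n}{2\sqrt n}\le\binom{2n}n\le\frac{4^n}{\sqrt{\pi n}}\qquad(n\ge1).\tag{2}$$
For $\ell,r>0$, define $h(\ell,r)=\ell r/(\ell+r)$.

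**Lemma A.1.** *If $\ell\ge\ell'>0$ and $r\ge r'>0$, then*
$$F:=\Big(\frac1{\ell'+r}+\frac1{\ell+r'}\Big)\sqrt{h(\ell,r)\,h(\ell',r')}\le\frac12.$$

*Proof.* Put $W=\ell+r$ and $x=(\ell-r)/W$, and define $W'$ and $x'$ likewise. Then $4h(\ell,r)=W(1-x^2)$. Let
$$\Pi=(\ell'+r)(\ell+r'),\qquad \eta=\frac{Wx-W'x'}{W+W'}.$$
Expanding gives two expressions for $\Pi$:
$$\Pi=WW'+(\ell-\ell')(r-r'),\qquad 4\Pi=(W+W')^2(1-\eta^2).$$
By the second,
$$4F^2=\frac{(W+W')^2\,WW'(1-x^2)(1-x'^2)}{4\Pi^2}=\frac{WW'}{\Pi}\cdot\frac{(1-x^2)(1-x'^2)}{1-\eta^2}.$$
The first factor is at most $1$ by the first expression for $\Pi$. The second is at most $1$ because $|\eta|\le\max(|x|,|x'|)<1$. ∎

For an $n$-set $L\subset[2n]$, let $\mathcal C_L$ be the event that every pair has exactly one column in $L$.

**Lemma A.2.** *For every $n$-set $L$, we have $\Pr_p[\mathcal C_L]\le\frac2{\sqrt{\pi\varepsilon}}\Pr_u[\mathcal C_L]$.*

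*Proof.* Let $R$ consist of $j$ columns in $L$, of total weight $\ell$, and $j$ columns outside $L$, of total weight $r$. Let $Q(R)$ be the probability that PAIR, run on $R$, produces only pairs with exactly one column in $L$. We show by induction on $j$ that
$$Q(R)\le2^{1-j}\sqrt{2h(\ell,r)/p_{\min}}.\tag{3}$$

For $j=1$ this holds because $h(\ell,r)\ge p_{\min}/2$.

Let $j\ge2$. Take $i\in R\cap L$ and $i'\in R\setminus L$, and put $\ell'=\ell-p_i$ and $r'=r-p_{i'}$. Adding the two orders of drawing, the first pair is $\{i,i'\}$ with probability
$$\frac{p_i}{\ell}\cdot\frac{p_{i'}}{r}\cdot h(\ell,r)\Big(\frac1{\ell'+r}+\frac1{\ell+r'}\Big).$$
By the induction hypothesis and Lemma A.1, this choice contributes at most
$$\frac{p_i}{\ell}\cdot\frac{p_{i'}}{r}\cdot\frac12\cdot2^{2-j}\sqrt{2h(\ell,r)/p_{\min}}$$
to $Q(R)$. Summing over $i$ and $i'$ proves (3).

For $R=[2n]$ we have $h(\ell,r)\le1/4$, so $\Pr_p[\mathcal C_L]\le2^{-n}\sqrt{2/p_{\min}}$. By (2),
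$$\Pr\nolimits_u[\mathcal C_L]=\frac{n!}{(2n-1)!!}=c_n\ge2^{-n}\sqrt{\pi n}.$$
The ratio is at most $\sqrt{2/(\pi np_{\min})}=2/\sqrt{\pi\varepsilon}$. ∎

**Proof of Theorem 4.1.** Let $0<\zeta\le1$, and choose $\lambda$ with $\cosh^2\lambda=1/\zeta$.

Fix a pairing. The sets $L$ for which $\mathcal C_L$ holds are obtained by choosing one column from each pair. Exactly $k-2X$ pairs have one column in $K$, and each of these contributes $\pm1$ to $|K\cap L|-|K\setminus L|$. The other pairs contribute $0$. Hence
$$\sum_{|L|=n}e^{\lambda(|K\cap L|-|K\setminus L|)}\,\mathbf 1_{\mathcal C_L}=2^n(\cosh\lambda)^{k-2X}=2^n\zeta^{-k/2}\,\zeta^X.$$
So $\zeta^X$ is a fixed nonnegative combination of the indicators $\mathbf 1_{\mathcal C_L}$. Take expectations and apply Lemma A.2 to each term. The case $\zeta=0$ follows by continuity. ∎

## B Proofs of Survival

Fix a function $\phi$. After $t$ pairs have been drawn, let $R_t$ be the set of undrawn columns and let $\bar p_t$ be their average weight. Let $V_t$ be the expected value of $\phi(X)$ if the pairing is completed by pairing $R_t$ uniformly. Then
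$$V_0=\mathbb E_u[\phi(X)],\qquad V_{n-1}=\phi(X),\qquad \bar p_{n-1}\ge p_{\min}=\varepsilon\bar p_0.\tag{4}$$

Fix $t\le n-2$ and condition on the first $t$ pairs, writing $\mathbb E_t$ for the conditional expectation. Put
$$m=|R_t|\ge4,\qquad a=|R_t\cap K|,\qquad b=m-a,\qquad z=1-1/m.$$
Let $q$ be the restriction of $p$ to $R_t$, normalized to sum to $1$, and let $\delta_i=q_i-1/m$. The next two draws are $(i,j)$ with probability $q_iq_j/(1-q_i)$.

For $i\ne j$, let $B_{ij}$ be the value of $V_{t+1}$ when the next pair is $\{i,j\}$, and set $B_{ii}=0$. In a uniform pairing the partner of $i$ is uniform. Hence every row of the symmetric matrix $B$ sums to $(m-1)V_t$.

If $\min(a,b)\le1$, then $X$ is already determined and $B_{ij}=V_t$ for all $i\ne j$. We call this case *degenerate*.

In general, $B_{ij}$ depends only on $|\{i,j\}\cap K|$. Consider any zero-diagonal matrix $C$ with $C_{ij}=v_{|\{i,j\}\cap K|}$ for $i\neq j$. Since $\sum_i\delta_i=0$,
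$$\delta^\top C\delta=(v_2-2v_1+v_0)\Big(\sum_{i\in R_t\cap K}\delta_i\Big)^2-v_2\sum_{i\in R_t\cap K}\delta_i^2-v_0\sum_{i\in R_t\setminus K}\delta_i^2.\tag{5}$$

**Proof of Theorem 4.2(a).** We first show that $\delta^\top B\delta\le0$. In the degenerate case it equals $-V_t\|\delta\|_2^2$.

Otherwise, let $Y$ count the surviving pairs in a uniform pairing of $R_t$. The numbers of pairs with two, one and no columns in $K$ are $Y$, $a-2Y$ and $Y+(b-a)/2$. By symmetry, the entries $v_2,v_1,v_0$ of $B$ are the means of $\phi(X)$ under the uniform completion, reweighted by these three counts respectively. Since $\phi(X)$ is nonincreasing in $Y$, Chebyshev's covariance inequality gives $v_0,v_2\le V_t\le v_1$. Also $v_0,v_2\ge0$, so (5) is nonpositive.

Next we show that $V_t\bar p_t$ is a supermartingale. If $V_t=0$, then $B=0$ and there is nothing to prove. Otherwise put $\hat B=B/V_t$ and $A=q^\top\hat Bq$. The row sums give $A=z+\delta^\top\hat B\delta\le z$. They also give
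$$\sum_{i,j}\hat B_{ij}\,q_i(1-q_i)=(m-1)\big(1-\|q\|_2^2\big)\le mz^2.$$
By Cauchy–Schwarz,
$$\sum_{i,j}\hat B_{ij}\frac{q_iq_j^2}{1-q_i}\ge\frac{A^2}{mz^2}.$$
Therefore
$$\sum_{i,j}\hat B_{ij}\frac{q_iq_j}{1-q_i}(1-q_i-q_j)\le A-\frac{A^2}{mz^2}\le z-\frac1m=\frac{m-2}m.$$
The second inequality holds because $A-A^2/(mz^2)$ increases on $[0,z]$ when $m\ge3$.

Since $\bar p_{t+1}/\bar p_t=\frac m{m-2}(1-q_i-q_j)$, we obtain $\mathbb E_t[V_{t+1}\bar p_{t+1}]\le V_t\bar p_t$. By (4), $\varepsilon\,\mathbb E_p[\phi(X)]\le\mathbb E_u[\phi(X)]$. ∎

**Proof of Theorem 4.2(b).** Take $\phi(x)=x$. We claim that
$$\mathbb E_t[V_{t+1}-V_t]\ge-\|\delta\|_2^2/z^2.\tag{6}$$
The left side vanishes in the degenerate case, so assume $a,b\ge2$.

Let $G_{ij}=B_{ij}-V_t$ for $i\ne j$, and let $G_{ii}=0$. The rows of $G$ sum to zero. Its entries $g_0,g_1,g_2$, indexed by $|\{i,j\}\cap K|$, are
$$g_0=\frac{a(a-1)}{(m-1)(m-3)},\qquad g_1=-\frac{(a-1)(b-1)}{(m-1)(m-3)},\qquad g_2=\frac{b(b-1)}{(m-1)(m-3)}.$$
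Indeed, (1) gives $g_0=\frac{a(a-1)}{2(m-3)}-\frac{a(a-1)}{2(m-1)}$, and the row sums determine the other two.

We have $\mathbb E_t[V_{t+1}-V_t]=\sum_i\frac{q_i}{1-q_i}(Gq)_i$. Substitute the identity
$$\frac{q_i}{1-q_i}=\Big(\frac1z-1\Big)+\frac{\delta_i}{z^2}+\frac{\delta_i^2}{z^2(1-q_i)},$$
and use $Gq=G\delta$ and $\sum_i(Gq)_i=0$. This gives
$$z^2\,\mathbb E_t[V_{t+1}-V_t]=\delta^\top G\delta+\sum_i\delta_i^2\,\frac{(Gq)_i}{1-q_i}.$$
By (5), the first term is at least $-\max(g_0,g_2)\|\delta\|_2^2$. Each ratio $(Gq)_i/(1-q_i)$ is a weighted average of off-diagonal entries of $G$, so it is at least $g_1$. Finally,
$$\max(g_0,g_2)-g_1=\frac{\max(a,b)-1}{m-3}\le1.$$
This proves (6).

Drawing the single column $i$ multiplies the average remaining weight by $(1-q_i)/z$. This factor has mean $1-\|\delta\|_2^2/z$. Since $-\ln x\ge1-x$, the first draw lowers the logarithm of the average weight by at least $\|\delta\|_2^2/z$ in expectation. By the same computation, the second draw does not raise it in expectation. As $z\ge3/4$, (6) yields
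$$\mathbb E_t[V_t-V_{t+1}]\le\tfrac43\,\mathbb E_t[\ln\bar p_t-\ln\bar p_{t+1}].$$
Sum over $t=0,\dots,n-2$ and apply (4). ∎

## C Proofs of Tightness

In this section the weights are unnormalized, and $1/\varepsilon$ is the average weight divided by the smallest.

**Proof of Theorem 4.3(a).** Let $H=\sum_{j=1}^{2d}1/j\le1+\ln2d$. Give $2d$ heavy columns weight $\theta=2nH$, and give the others weight $1$. Then $1/\varepsilon\le1+2dH$. Let $K$ contain half of the heavy columns and half of the light ones.

All heavy columns are drawn first with probability
$$\prod_{j=1}^{2d}\Big(1+\frac{2n-2d}{j\theta}\Big)^{-1}\ge e^{-2nH/\theta}=e^{-1}.$$
Given this event, the two groups are paired uniformly and independently. So $\Pr_p[X=0]\ge c_dc_{n-d}/e$, while $\Pr_u[X=0]=c_n$. By (2) and $n\ge2d$,
$$\frac{c_dc_{n-d}}{e\,c_n}\ge\frac{\pi\sqrt{d(n-d)}}{2e\sqrt n}\ge\frac{\pi\sqrt d}{2\sqrt2\,e}>0.4\sqrt d.\qquad∎$$

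**Proof of Theorem 4.3(b).** Split the columns into $J$ levels, each of even size $m=2n/J\ge4$. Give level $j$ weight $100^j$, so that $1/\varepsilon\le100^{J-1}$. Let $K$ contain half of each level.

Put $x_i=\mathbf 1\{i\in K\}-\frac12$. Then $X=\frac n4+\sum x_ix_{i'}$, where the sum is over the pairs $\{i,i'\}$. Given the sequence of levels drawn, the columns within the levels appear in independent uniform orders. So $x_ix_{i'}$ has conditional mean $0$ for a pair across levels, and $-1/(4(m-1))$ for a pair within a level. If $Y_j$ counts the pairs within level $j$, then
$$\mathbb E_p[X]=\frac n4-\sum_{j=1}^J\frac{\mathbb E_p[Y_j]}{4(m-1)}.\tag{7}$$

Now use exponential clocks. The windows $I_j=[0.05\cdot100^{-j},\,5\cdot100^{-j})$, for $j\in\mathbb Z$, partition $(0,\infty)$. A clock of level $i$ lands in $I_j$ with a probability $\gamma_{i-j}$ that depends only on $i-j$. These probabilities sum to $1$ over $\mathbb Z$, and $\gamma_0=e^{-0.05}-e^{-5}>0.94$. In expectation, $I_j$ therefore contains at least $0.94m$ clocks of level $j$ and at most $0.06m$ other clocks.

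At most two clocks in $I_j$ have partners outside $I_j$, so $2\,\mathbb E_p[Y_j]\ge0.88m-2$. For $m\ge4$ this is at least $(m-1)/2$. By (7), $\mathbb E_p[X]\le\frac n4-\frac J{16}$. By (1), $\mathbb E_u[X]=\frac n4-\frac n{4(2n-1)}\ge\frac n4-\frac16$. ∎

## D Proofs for Statistical Error

**Proof of Theorem 4.4.** Let $M$ be the random pairing. In Model A, relabel the columns by an independent uniform permutation. In both models the law of $(M,K)$ is then invariant under permutations of the labels.

Any two configurations $(M,K)$ with $X=j$ differ by such a permutation, so they have the same probability $w_j$. The probability $\Pr_u[X=j]$ is proportional to the number of these configurations. It therefore suffices to show $w_{j+1}\ge w_j$ whenever $j$ and $j+1$ are both possible. The claim about $\phi$ then follows from Chebyshev's covariance inequality.

A configuration with $X=j+1$ has a pair inside $K$, and it has $n-k+j+1\ge1$ pairs outside $K$. So there are a pairing $M_0$ and a subset $K_0$ of $\{5,\dots,2n\}$ such that, with $M_1=M_0\cup\{\{1,2\},\{3,4\}\}$,
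$$w_{j+1}-w_j=\Pr\big[M=M_1,\ K=K_0\cup\{1,2\}\big]-\Pr\big[M=M_1,\ K=K_0\cup\{1,3\}\big].\tag{8}$$

*Model A.* Condition on which original column carries each of the labels $5,\dots,2n$. The remaining original columns $a<b<c<d$ receive the labels $1,\dots,4$ uniformly at random. For each of their three splits $\sigma$ into two pairs, put
$$\alpha_\sigma=\Pr[M=M_0\cup\sigma],\qquad \beta_\sigma=\Pr[K=K_0\cup e\text{ for some pair }e\in\sigma].$$
Since $S$ and $T$ are independent, the conditional value of (8) is
$$\frac16\sum_\sigma\alpha_\sigma\beta_\sigma-\frac1{12}\sum_{\sigma\ne\sigma'}\alpha_\sigma\beta_{\sigma'}=\frac1{12}\sum_{\{\sigma,\sigma'\}}(\alpha_\sigma-\alpha_{\sigma'})(\beta_\sigma-\beta_{\sigma'}),\tag{9}$$
where the last sum is over unordered pairs of splits. It suffices to show that $\alpha_{ab|cd}\ge\alpha_{ac|bd}\ge\alpha_{ad|bc}$, and likewise for $\beta$.

Condition also on the other $S$-scores. Whether $M\supset M_0$ depends only on the set of values $s_1<s_2<s_3<s_4$ taken by the four remaining scores. When it holds, the lower two are paired and so are the upper two. So, conditionally, $\alpha_\sigma=\int_\Omega\rho_\sigma$ for a region $\Omega$ that does not depend on $\sigma$. Here $\rho_\sigma$ sums the product of the four densities over the eight assignments that put one pair of $\sigma$ on $\{s_1,s_2\}$ and the other on $\{s_3,s_4\}$.

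Let $D_{xy}(s,s')=f_x(s)f_y(s')-f_x(s')f_y(s)$. For distinct columns $i_1,i_2,i_3,i_4$, expanding the products gives
$$\rho_{i_1i_2|i_3i_4}-\rho_{i_1i_3|i_2i_4}=\sum D_{i_1i_4}(s,s')\,D_{i_2i_3}(\tilde s,\tilde s'),\tag{10}$$
where the sum is over the four choices with $\{s,\tilde s\}=\{s_1,s_2\}$ and $\{s',\tilde s'\}=\{s_3,s_4\}$.

Apply (10) to $(a,b,c,d)$ and to $(a,c,d,b)$. The products are $D_{ad}D_{bc}$ and $D_{ab}D_{cd}$, which are nonnegative because the densities are ordered. This proves the claim for $\alpha$.

The same argument applies to $\beta$. Given the other $T$-scores, whether $K\setminus\{a,b,c,d\}=K_0$ depends only on the set of the four remaining values. When it holds, $K$ contains exactly the lower two.

*Model B.* Write $x_1,x_2<x_3,x_4$ for $\max(x_1,x_2)<\min(x_3,x_4)$, and let
$$\kappa(t)=\mathbf 1\{t_1,t_2<t_3,t_4\}+\mathbf 1\{t_3,t_4<t_1,t_2\}-2\cdot\mathbf 1\{t_1,t_3<t_2,t_4\}.$$
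For a finite measure $\nu$ on $\mathbb R^2$, define
$$\tau(\nu)=\int\mathbf 1\{s_1,s_2<s_3,s_4\}\,\kappa(t)\prod_{i=1}^4\nu(ds_i,dt_i).$$
Bergsma and Dassios [2014, Theorem 1 and equation (6)] prove that $\tau(\nu)\ge0$ for every discrete probability measure $\nu$. Apply this to the empirical measure of an i.i.d. sample, take expectations, and let the sample size grow. Since the integrand is bounded, this gives $\tau(\nu)\ge0$ for every probability measure. By scaling, it holds for every finite measure.

Condition on $(S_i,T_i)$ for $i\ge5$. Put
$$t_-=\max_{i\in K_0}T_i,\qquad t_+=\min_{i\ge5,\ i\notin K_0}T_i,$$
with values $-\infty$ and $+\infty$ for empty index sets. Both events in (8) are impossible unless $t_-<t_+$ and the pairs of $M_0$ span disjoint intervals of $S$-values. Assume both conditions. Let $I_1<\dots<I_{n-1}$ be the gaps left by these intervals, and let $\psi(t)=\min(\max(t,t_-),t_+)$. Almost surely, the following hold.

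- $M=M_1$ exactly when $S_1,S_2$ share a gap, $S_3,S_4$ share a gap, and either $S_1,S_2<S_3,S_4$ or $S_3,S_4<S_1,S_2$.
- $K=K_0\cup\{1,2\}$ exactly when $\psi(T_1),\psi(T_2)<\psi(T_3),\psi(T_4)$. The same holds with the labels $2$ and $3$ exchanged.

In the case $S_3,S_4<S_1,S_2$, exchange the labels $(1,2)$ with $(3,4)$. The conditional value of (8) becomes
$$\sum_{g\le g'}\mathbb E\Big[\mathbf 1\{S_1,S_2\in I_g;\ S_3,S_4\in I_{g'};\ S_1,S_2<S_3,S_4\}\;\kappa\big(\psi(T_1),\dots,\psi(T_4)\big)\Big].$$
A term with $g=g'$ equals $\tau(\nu)$, where $\nu$ is the law of $(S,\psi(T))$ restricted to the event $S\in I_g$. A term with $g<g'$ equals $\tau(\nu)$, where $\nu$ is the law of $(\mathbf 1\{S\in I_{g'}\},\psi(T))$ restricted to the event $S\in I_g\cup I_{g'}$. So every term is nonnegative. ∎

**Proof of Corollary 4.5.** Take $S_i$ exponential of rate $p_i$ and $T_i$ uniform on $[i,i+1)$. Theorem 4.4 gives the inequality.

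Suppose $2n-1$ of the weights are equal. The permutations of those columns preserve the law of PAIR and act transitively on pairings. So the pairing is uniform and equality holds.

Otherwise $p_1>p_{2n-1}$ and $p_2>p_{2n}$. In terms of the original columns, take $(a,b,c,d)=(1,2,2n-1,2n)$, $K_0=\{3,\dots,k\}$, and any pairing $M_0$ of the other columns. Let $j$ be the number of pairs of $M_0$ inside $K_0$. Then $\beta_{ab|cd}=1$ and the other two values of $\beta$ are $0$.

Apply (10) to $(a,b,d,c)$. The products $D_{ac}D_{bd}$ are strictly positive, and $M\supset M_0$ has positive probability, so $\alpha_{ab|cd}>\alpha_{ad|bc}$. Thus (9) is positive for a relabeling of positive probability, and $w_{j+1}>w_j$.

The likelihood ratio $\Lambda(i)=\Pr_p[X=i]/\Pr_u[X=i]$ is therefore nondecreasing and nonconstant. Hence
$$\mathbb E_p[X]-\mathbb E_u[X]=\operatorname{Cov}_u\big(X,\Lambda(X)\big)>0.\qquad∎$$
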